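# How many snapshots determine a mean-field queueing system?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arrival and service rates of the supermarket model can be estimated from histograms of its queue lengths. The existing estimator treats two choices, uses a number of histograms growing faster than the square root of the number $N$ of servers, and assumes that a certain determinant is nonzero. We ask how many histograms are really needed, and show that the answer is three. For every initial distribution other than the equilibrium, the mean-field limit at time zero and at any two later times determines the arrival rate, the service rate and the number $L\ge2$ of choices. Two snapshots can fail, but only if the initial distribution has a doubly exponential tail. If the initial queue lengths are bounded, a single later snapshot determines the three parameters and the initial distribution as well. We deduce that a least squares estimator built on three histograms is consistent and asymptotically normal at rate $\sqrt N$ from every non-equilibrium start. No moment or stability condition is needed.

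## 1 Introduction

Since the work of Kac [11] and McKean [14], large interacting systems have been studied through the deterministic equations that govern their empirical measures in the limit. In queueing theory, the best known example is the supermarket model of Vvedenskaya, Dobrushin and Karpelevich [20] and Mitzenmacher [15]. There each task inspects $L$ of the $N$ queues and joins the shortest one.

Statistical inference for mean-field systems goes back to Kasonga [12]. It is now well developed when the individual particles are followed over time; see [3, 10] for diffusions and [5] for jump processes. For queues, Ross, Taimre and Pollett [17] estimate the rates of a many-server system from queue length data through a diffusion approximation.

Lambadaris, Sid-Ali, Sun and Zhao [1] began the study of the supermarket model observed only through its empirical measure. For $L=2$ and $m$ equally spaced observations, they prove that a least squares estimator (LSE) is consistent as $N,m\to\infty$, and asymptotically normal if $m/\sqrt N\to\infty$. Both results assume that a Gram determinant along the unknown trajectory is positive [1, (3.7)].

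We ask for the smallest number of snapshots that determines the model. The obstacle is aliasing: different parameters may produce trajectories that meet at the observation times. This already happens for finite Markov chains [18]. The theory of small-noise estimation with a fixed sampling step therefore assumes both identifiability at the sampling times and a rank condition; see Guy, Larédo and Vergu [9, (S4') and Proposition 3.1]. General results for analytic systems, such as Sontag's $2r+1$ theorem [19] and the local results of [16], concern generic or suitably chosen experiments. They do not decide whether given times work for a given initial state.

We prove that three snapshots of the supermarket model suffice, at all times, for all parameters and from all non-equilibrium initial states (Theorem 3.1). The number three cannot be lowered (Proposition 4.1). Theorem 3.1 also gives large classes of initial states for which two snapshots, or one, are enough. Theorems 3.2 and 3.3 then give consistency and asymptotic normality with a fixed number of observations and with $L$ unknown. They also cover non-equilibrium states at which the determinant of [1] vanishes, and we show that such states exist. To our knowledge, these questions have not been considered before.

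The proofs examine the far tail of the queue length distribution, and several of their tools have precedents. Doubly exponential weights were used for this model by Luczak and Norris [13]. The recursion $y_k'=y_{k-1}^2$, which governs the tail when $L=2$, is familiar from the height of binary search trees [4]. We bound time derivatives by scaling, as in [2], and obtain analyticity from a zero-free region, as in [21]. The passage from identifiability to the asymptotics of the LSE follows the usual minimum contrast argument, as in [9].

Section 2 introduces the model and a new result on its tail. Section 3 contains the identifiability theorem and its statistical consequences. Section 4 constructs the counterexamples, and Section 5 lists open questions. The longer proofs are in the appendices.

## 2 Queueing network with $L$ choices and its mean-field limit

### 2.1 The setting

There are $N$ single-server queues with exponential service times of rate $\nu$. Tasks arrive in a Poisson stream of rate $N\lambda$. Each task samples $L\ge2$ queues uniformly with replacement and joins a shortest one. We write
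$$\theta=(\lambda,\nu)\in(0,\infty)^2,\qquad p=(L,\theta),\qquad \rho=\lambda/\nu,\qquad \gamma=(L-1)\nu .$$
The load $\rho$ may exceed one.

Let $s^N_k(t)$ be the fraction of queues with at least $k$ tasks at time $t$. The vector $s^N(t)$ is equivalent to the empirical measure of the queue lengths. It belongs to
$$\mathcal X=\{x\in c_0:\ 1\ge x_1\ge x_2\ge\cdots\ge0\},$$
where $c_0$ is the space of null sequences with the supremum norm. We always set $x_0=1$.

If $s^N(0)\to x$ in $\mathcal X$, then $s^N$ converges on bounded intervals to the solution of
$$\dot s=\lambda U(s)+\nu V(s),\quad s(0)=x,\qquad U_k(s)=s_{k-1}^L-s_k^L,\quad V_k(s)=s_{k+1}-s_k. \tag{2.1}$$
This solution exists for all $t\ge0$ and stays in $\mathcal X$ [7, 20]. We denote it by $s(t)=\Phi^p_tx$. The vector field is polynomial on $c_0$, so $\Phi^p_t$ is injective and depends analytically on $(t,\theta,x)$.

We call $x$ *stationary* for $p$ if the solution is constant. This happens exactly when $\rho<1$ and $x_k=\rho^{(L^k-1)/(L-1)}$.

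### 2.2 The tail rate of the mean-field limit

For $x\in\mathcal X$ and an integer $\ell\ge2$, define
$$B_\ell(x)=\limsup_{k\to\infty}x_k^{\,\ell^{-k}}\in[0,1].$$
We call $x$ *critical* if $0<B_\ell(x)<1$ for some $\ell\ge2$. Stationary states are critical. Finitely supported, Poisson, geometric and power-law distributions are not.

Along a solution of (2.1), put $B(t)=B_L(s(t))$. This rate stays constant up to some time, possibly zero or infinite, and increases analytically afterwards.

**Proposition 2.1.** *Let $x\in\mathcal X$.*

*(i) For $t>0$, we have $s_k(t)^{L^{-k}}\to B(t)>0$. The function $B$ is nondecreasing on $[0,\infty)$ and continuous on $(0,\infty)$. If $B(0)<1$, then $B(t)<1$ for all $t$.*

*(ii) If $B(T)>B(0)$, then $B$ is real analytic near $T$ and $B'(T)>0$.*

**Proof.** See Appendix A. $\square$

## 3 Statistical inference from finitely many snapshots

### 3.1 The data

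Fix times $0<t_1<\dots<t_m=T$, not necessarily equally spaced. The data are the $m+1$ snapshots
$$s^N(0),\ s^N(t_1),\ \dots,\ s^N(t_m),$$
generated under an unknown parameter $p^*=(L^*,\theta^*)$. The number $m$ does not grow with $N$.

### 3.2 Identifiability

Far in the tail, (2.1) resembles $\dot s_k=\lambda s_{k-1}^L-\nu s_k$. This reduced system has solutions $s_k=w(t)^{-1/(L-1)}B^{L^k}$, with $B$ constant and
$$w(t)=\rho+(w(0)-\rho)e^{\gamma t}. \tag{3.1}$$
Two different curves of this form meet at most twice, which suggests that three snapshots are enough.

Appendix C extends the quantity $w$ to irregular tails, for as long as $B(t)$ stays constant. Once $B(t)$ has moved, a different mechanism applies: one snapshot reveals the load. We write $\partial_h$ for the derivative with respect to $\theta$ in the direction $h\in\mathbb R^2$.

**Proposition 3.1.** *Let $s$ solve (2.1), and suppose that $B(T)>B(0)$.*

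*(i) Let $\tilde s$ be a solution with the same $L$, any rates and any initial state, whose tail rate satisfies $\tilde B(T)>\tilde B(0)$. If $\tilde s(T)=s(T)$, then $\tilde\rho=\rho$.*

*(ii) If $\partial_hs(T)=0$, then $\partial_h\rho=0$.*

**Proof.** See Appendix B. $\square$

We can now state the main result.

**Theorem 3.1.** *Let $x\in\mathcal X$, and let $p,\tilde p$ be any two parameters.*

*(a) (Three snapshots.) Suppose that $x$ is not stationary for $p$, and let $0<t_1<t_2$. If $\Phi^{\tilde p}_{t_i}x=\Phi^p_{t_i}x$ for $i=1,2$, then $\tilde p=p$. If $\partial_h\Phi^p_{t_i}x=0$ for $i=1,2$, then $h=0$.*

*(b) (Two snapshots.) Suppose that $x$ is not critical, and let $T>0$. If $\Phi^{\tilde p}_Tx=\Phi^p_Tx$, then $\tilde p=p$. If $\partial_h\Phi^p_Tx=0$, then $h=0$.*

*(c) (One snapshot.) Suppose that $x,\tilde x\in\mathcal X$ are finitely supported, and let $T>0$. If $\Phi^{\tilde p}_T\tilde x=\Phi^p_Tx$, then $\tilde p=p$ and $\tilde x=x$.*

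**Proof.** See Appendix C. $\square$

**Remark 1.** The hypothesis in (a) is necessary. A state that is stationary for $(L,\theta)$ is stationary for every $(L,c\theta)$ with $c>0$, so even the whole limiting trajectory cannot determine $\theta$.

### 3.3 Consistency of the LSE

Let $\mathcal P=\{2,\dots,L_{\max}\}\times\Theta$, where $\Theta\subset(0,\infty)^2$ is compact, and assume that $p^*\in\mathcal P$. Let $\hat p^N=(\hat L^N,\hat\theta^N)$ be a measurable minimizer over $\mathcal P$ of
$$\mathcal G^N(p)=\sum_{i=1}^m\big\|s^N(t_i)-\Phi^p_{t_i}s^N(0)\big\|_2^2 . \tag{3.2}$$
We use the following assumption.

**(H)** We have $s^N(0)\to x\in\mathcal X$ in probability. Either $m\ge2$ and $x$ is not stationary for $p^*$, or $m=1$ and $x$ is not critical.

**Theorem 3.2.** *(i) Under (H), $\hat p^N\to p^*$ in probability. In particular, $\mathbb P(\hat L^N=L^*)\to1$.*

*(ii) Suppose instead that only $s^N(T)$ is observed, and that $s^N(0)$ converges in probability to an unknown $x\in\mathcal X_n=\{x'\in\mathcal X:x'_{n+1}=0\}$, with $n$ known. Then any measurable minimizer of $\|s^N(T)-\Phi^p_Tx'\|_\infty$ over $\mathcal P\times\mathcal X_n$ converges in probability to $(p^*,x)$.*

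**Proof.** See Appendix D. $\square$

### 3.4 Asymptotic normality of the LSE

In this subsection all quantities are evaluated at $p^*$. The linearization of (2.1) along $s$ is
$$(\mathcal L(t)\eta)_k=\lambda L\big(s_{k-1}^{L-1}\eta_{k-1}-s_k^{L-1}\eta_k\big)-\nu(\eta_k-\eta_{k+1}),\qquad\eta_0=0. \tag{3.3}$$
Let $P(t,u)$ be its propagator on $\ell_2$, and let $J_i=\partial_\theta\Phi^p_{t_i}x:\mathbb R^2\to\ell_2$. Let $\psi_k(u)\in\mathbb R^2$ be the $k$-th column of $\sum_{i:\,t_i\ge u}J_i^\top P(t_i,u)$. Define
$$H=\sum_{i=1}^mJ_i^\top J_i,\qquad \Gamma=\int_0^T\sum_{k\ge1}\big[\lambda U_k(s(u))-\nu V_k(s(u))\big]\psi_k(u)\psi_k(u)^\top du .$$

**Theorem 3.3.** *Assume (H), and let $\theta^*$ be an interior point of $\Theta$. Then $H$ is invertible and*
$$\sqrt N(\hat\theta^N-\theta^*)\xrightarrow{d}\mathcal N(0,H^{-1}\Gamma H^{-1}).$$

**Proof.** See Appendix D. $\square$

**Remark 2.** The far tail is invisible in a finite system, and it serves only to prove exact statements about the flow. Since $H$ is positive definite, finitely many levels $k$ already give a Jacobian of rank two. The variance may be large, and we claim no bound that is uniform in $x$.

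## 4 Examples where two snapshots fail

**Proposition 4.1.** *Fix $L$, $\theta$ and $r\in(0,1)$ with $r\ne\rho$. Let $\tilde\theta=\theta+c(r,1)$ with $c>0$. For every sufficiently small $T>0$:*

*(i) some $x\in\mathcal X$, stationary for neither parameter, satisfies $\Phi_T^{(L,\theta)}x=\Phi_T^{(L,\tilde\theta)}x$;*

*(ii) some non-stationary solution of (2.1) satisfies $r\int_0^TU(s)\,dt+\int_0^TV(s)\,dt=0$.*

**Proof.** For $u=(u_k)_{k\ge0}\in\ell_\infty$ with $u_0>1$, put $\beta_k=u_0^{-L^k}$ and $s_k=\beta_ku_k$. In these coordinates, (2.1) is solved by $\dot u=f^\theta(u)$, where $f^\theta_0=0$ and
$$f^\theta_k(u)=\lambda u_{k-1}^L-\nu u_k-\beta_k^{L-1}(\lambda u_k^L-\nu u_{k+1}),\qquad k\ge1. \tag{4.1}$$
This vector field is analytic in $u$ and linear in $\theta$. Let $\Psi^\theta$ be its local flow. For (i), consider
$$G(T,u)=\int_0^1\big[f^{\tilde\theta}(\Psi^{\tilde\theta}_{vT}u)-f^\theta(\Psi^\theta_{vT}u)\big]dv,$$
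with values in the bounded sequences indexed by $k\ge1$. Then $TG(T,u)=\Psi_T^{\tilde\theta}u-\Psi_T^\theta u$.

The map $G(0,\cdot)=cf^{(r,1)}$ vanishes at the constant sequence $\bar u_k=r^{-1/(L-1)}$. Its derivative there is $c$ times the composition of
$$v\mapsto z=(Lv_{k-1}-v_k)_{k\ge1}\qquad\text{and}\qquad z\mapsto(z_k-\beta_k^{L-1}z_{k+1})_{k\ge1}.$$
The first map has the bounded inverse $v_k=\sum_{j\ge1}L^{-j}z_{k+j}$. The second is invertible because $\beta_k^{L-1}\le r<1$.

The implicit function theorem gives $u^T$ with $G(T,u^T)=0$ and $u^T\to\bar u$ as $T\to0$. For small $T$, the corresponding $x$ is positive, and the ratios $x_{k+1}/x_k=\beta_k^{L-1}u^T_{k+1}/u^T_k$ are bounded away from one from above. Thus $x\in\mathcal X$. Also $x_1\to r\notin\{\rho,\tilde\rho\}$, so $x$ is stationary for neither parameter.

For (ii), apply the same argument to $G(T,u)=\int_0^1f^{(r,1)}(\Psi^\theta_{vT}u)\,dv$. $\square$

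**Remark 3.** In (ii) the integrated arrival and service fields are linearly dependent, so their Gram determinant vanishes. Hence condition (3.7) of [1] fails at a state covered by Theorems 3.2 and 3.3. Here we read the service term of [1] at the empty queue as $x_1$, in the notation of that paper, as conservation of mass requires.

## 5 Conclusions and perspectives

Outside equilibrium, three snapshots always determine the supermarket model, and two do not always do so. Three histograms are also enough to estimate the rates with error of order $N^{-1/2}$.

Several questions remain open. One is whether the aliased states of Proposition 4.1 persist for long observation times. Another is how to choose the times, and weights in (3.2), to minimize the variance. It would also be interesting to know whether the mean queue length alone determines the rates when the initial distribution is unknown. Finally, in equilibrium the limit (2.1) carries no information on the time scale, which must then be sought in the fluctuations [8].

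## A Proof of Proposition 2.1

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. They may depend on the parameters, the initial states and the time horizon, but not on the level $k$ or the running time.

We use the following *comparison principle*. Let $z$ be a continuous $c_0$-valued function on a compact interval, nonnegative at the initial time. Suppose that afterwards
$$\dot z_k\ge a_kz_{k-1}+b_kz_k+a_k'z_{k+1},\qquad k\ge1,$$
with uniformly bounded coefficients, $a_k,a_k'\ge0$ and $z_0\ge0$. Then $z\ge0$. Indeed, for large $K$, a negative minimum of $e^{-Kt}z_k(t)$ would be attained and would contradict the inequality.

### A.1 A priori bounds and part (i)

We have $\dot s_k\ge-\nu s_k$ and $\dot s_{k+1}\ge\lambda s_k^L-(\lambda+\nu)s_{k+1}$. Hence, for $k\ge0$ and bounded $d>0$,
$$s_k(t+d)\ge e^{-\nu d}s_k(t),\qquad s_{k+1}(t+d)\ge cd\,s_k(t)^L. \tag{A.1}$$
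In particular, $s_k(t)>0$ for $t>0$. Put $\phi(v)=v\log(e/v)$, which is increasing and concave on $[0,1]$.

**Lemma A.1.** *On bounded time intervals, $\partial_\lambda s\ge0$ and*
$$|\partial_\lambda s_k|+|\partial_\nu s_k|+t|\dot s_k|\le C\phi(s_k).$$

**Proof.** The derivatives $\partial_\lambda s$ and $\partial_\nu s$ start from zero. They solve $\dot\eta=\mathcal L\eta+U(s)$ and $\dot\eta=\mathcal L\eta+V(s)$, respectively. Thus $\partial_\lambda s\ge0\ge\partial_\nu s$.

Let $f_k=\phi(s_k)$, $X=s_{k-1}^L$ and $Y=s_k^L$. By concavity, the terms of $(\mathcal Lf-\dot f)_k$ that contain $\nu$ have a nonpositive sum. Therefore, for $t>0$,
$$(\mathcal Lf+\lambda U-\dot f)_k\le\lambda X\Big(L+1+\log\frac{s_k}X\Big)-\lambda Y\Big(L+1+\log\frac{s_k}Y\Big)\le\lambda e^Ls_k\le\lambda e^Lf_k .$$
Here we used $Y\le s_k$ and maximized over $X>0$. The comparison principle gives $\lambda\partial_\lambda s\le e^{\lambda e^Lt}f$.

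Multiplying $\theta$ by a constant rescales time, so $t\dot s=\lambda\partial_\lambda s+\nu\partial_\nu s$. Together with $\partial_\nu s\le0$ and $\dot s_k\ge-\nu s_k$, this gives the other two bounds. $\square$

Let $\underline B(t)=\liminf_k s_k(t)^{L^{-k}}$. Iterating (A.1) with steps $d/2,d/4,\dots$ gives
$$s_{k+n}(t+d)^{L^{-n}}\ge e^{-\nu dL^{-n}}s_k(t)\prod_{i=1}^n(cd2^{-i})^{L^{-i}}.$$
Letting $n\to\infty$, we obtain
$$s_k(t)\le Cd^{-1/(L-1)}\underline B(t+d)^{L^k},\qquad k\ge0. \tag{A.2}$$

Taking $k=0$ shows that $\underline B>0$ on $(0,\infty)$. By (A.1) and Lemma A.1, on compact subsets of $(0,\infty)$ we therefore have
$$\phi(s_k)\le CL^ks_k,\qquad|\dot s_k|\le CL^ks_k. \tag{A.3}$$
So the functions $L^{-k}\log s_k$ are uniformly Lipschitz there, and $\underline B$ is continuous on $(0,\infty)$. By (A.2), $B(t)\le\underline B(t+d)$. Hence $B$ is nondecreasing and equals $\underline B$ on $(0,\infty)$.

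Suppose that $B(0)<1$. The numbers $M_k=\sup_{[0,T]}s_k$ tend to zero and satisfy $M_k\le x_k+\lambda TM_{k-1}^L$. Put $A=(2\lambda T)^{1/(L-1)}$. Choose $K$ such that $AM_K\le1/2$ and $2Ax_{K+n}\le2^{-L^n}$ for all $n\ge1$. By induction, $AM_{K+n}\le2^{-L^n}$, so $B(T)<1$. This proves (i).

### A.2 A zero-free region and part (ii)

Given $T>0$, change variables by
$$\tau=\frac{\rho}{L-1}\big(1-e^{-\gamma(t-T)}\big),\qquad y_k(\tau)=e^{\nu(t-T)}s_k(t). \tag{A.4}$$
Time $t=T$ becomes $\tau=0$, and $t=0$ becomes some $\tau_0<0$. Equation (2.1) becomes
$$y_k'=y_{k-1}^L-y_k^L+\alpha y_{k+1},\qquad\alpha=\frac1{\rho-(L-1)\tau},\qquad y_0=(\rho\alpha)^{1/(L-1)}. \tag{A.5}$$
This system depends on $\theta$ only through $\rho$. Each $y_k$ is nondecreasing. Define
$$q_k=\frac{y_{k-1}^L}{y_k},\qquad r_k=\alpha\frac{y_{k+1}}{y_k}-y_k^{L-1},$$
so that $y_k'/y_k=q_k+r_k$.

**Lemma A.2.** *Suppose that $B(T)>B(0)$. There is a complex disc centered at $0$ on which, for all large $k$, the function $y_k$ is holomorphic and nonzero, and*
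$$cL^k\le|q_k|\le CL^k,\qquad|\arg q_k|\le\tfrac15,\qquad|y_k|\le e^{-cL^k}.$$
*For each fixed $h$, the derivative $\partial_hy_k$, taken at fixed $\tau$, extends holomorphically to this disc and satisfies $|\partial_hy_k|\le C^k|y_k|$.*

**Proof.** By part (i), we can choose $a_0\in(\tau_0,0)$ and $B_1$ with
$$B(0)<B_1<\lim_k y_k(a_0)^{L^{-k}}.$$
Fix $b\in(0,\rho/(L-1))$. On $[\tau_0,b]$ we have $y_k\le e^{-cL^k}$ for large $k$, again by (i). All levels below are large.

*Step 1: real bounds on $q_k$.* Gronwall's inequality in (A.5) gives
$$y_k(\tau)\le C\big(y_k(\tau_0)+y_{k-1}(\tau)^L\big). \tag{A.6}$$
Using this bound for $y_{k+1}$ in (A.5), we get
$$y_k(\tau)\le\int_{\tau_0}^\tau y_{k-1}^L+C\big(y_k(\tau_0)+y_k(\tau)^L\big). \tag{A.7}$$

Let $\vartheta_k=4^{-k}B_1^{L^k}$, $E_k=\{\tau\in[\tau_0,b]:y_k(\tau)\ge\vartheta_k\}$ and $\mu_k=\inf_{E_k}q_k$. Then $E_k\supset[a_0,b]$, and on $E_k$,
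$$y_k(\tau_0)+y_k^L+\vartheta_{k-1}^L\le C4^{-k}y_k .$$
By (A.6), $\mu_k\ge c$. Hence $y_k'\ge(1-C4^{-k})\mu_ky_k$ on $E_k$. Splitting the integral according to $E_{k-1}$ gives
$$\int_{\tau_0}^\tau y_{k-1}^L\le C\vartheta_{k-1}^L+\frac{y_{k-1}(\tau)^L}{L(1-C4^{-k})\mu_{k-1}}.$$
Now (A.7) yields $\mu_k\ge L(1-C4^{-k})\mu_{k-1}$, so $\mu_k\ge cL^k$.

The $r_k$ are uniformly bounded on $[a_0,b]$, so (A.3) gives a matching upper bound. Writing $\hat q_k=L^{-k}q_k$, we have constants with
$$0<c_1\le\hat q_k\le C_1\quad\text{on }[a_0,b]. \tag{A.8}$$

*Step 2: neighboring levels agree.* Put $a=a_0/2$ and $\epsilon_k=\hat q_{k-1}/\hat q_k-1$. We claim that, for some $\zeta\in(3/4,1)$,
$$|\epsilon_k|<\zeta^k\quad\text{on }[a,b]. \tag{A.9}$$
Differentiation gives $\hat q_k'=q_k(\hat q_{k-1}-\hat q_k)+O(1)$ on $[a_0,b]$.

Fix $\tau\in[a,b]$. Run two independent pure death processes from $k$ and $k-1$, which at time $v$ jump from $j$ to $j-1$ at rate $q_j(\tau-v)$. Stop at the first time $\varsigma$ when they meet, or the lower one reaches $\lfloor k/2\rfloor$, or $v=|a|$. For either process $X$, the quantity $\hat q_{X_v}(\tau-v)$ has bounded drift up to $\varsigma$. Dynkin's formula gives
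$$|\hat q_k(\tau)-\hat q_{k-1}(\tau)|\le C\,\mathbb P(\text{no meeting by }\varsigma)+C\,\mathbb E\varsigma .$$
By (A.8), $\mathbb E\varsigma\le CL^{-k/2}$, and so $\mathbb P(\varsigma=|a|)\le CL^{-k/2}$.

When the gap is $g$, the upper process makes the next jump with probability at least $(1+C_1L^{-g}/c_1)^{-1}$. The product of these numbers over $g\ge1$ is some $\pi_0>0$. Whatever the current gap, the lower process therefore makes another jump before the meeting with probability at most $1-\pi_0$. It reaches $\lfloor k/2\rfloor$ first with probability at most $(1-\pi_0)^{k/2-1}$. This proves (A.9).

*Step 3: complex time.* The solution of (A.5) extends to a bounded holomorphic $c_0$-valued function on a convex neighborhood of $[a,b]$. Inside this neighborhood, consider sectors
$$\Omega=\{a+ve^{i\psi}:0\le v\le b-a,\ |\psi|\le\psi_0\},\qquad0<\psi_0\le\tfrac1{10}.$$
Gronwall's inequality along the segment $[a,\tau]$, together with $y_j(a)\le y_k(a)$ for $j>k$, gives
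$$\sup_{j>k}|y_j(\tau)|\le C\sup_{[a,\tau]}|y_k|, \tag{A.10}$$
with $C$ independent of $\psi_0$.

Let $Q=\{z:c_1/4\le|z|\le4C_1,\ |\arg z|\le1/5\}$. Since $y_k=y_{k-1}^L/q_k$, (A.10) gives a constant $\Lambda$, independent of $k$ and $\psi_0$, with this property:

$(*)$ If $|y_{k-1}|$ is nondecreasing along $[a,\tau]$ and $\hat q_k\in Q$ there, then $|r_k|\le\Lambda$ there.

Increase $\Lambda$ so that $|r_k|<\Lambda$ on $[a,b]$ for all $k$. Choose $K$ large, with $\sum_{j>K}\zeta^j\le1/20$. By continuity, we can then choose $\psi_0$ so small that on $\Omega$ the functions $y_0,\dots,y_K$ do not vanish and
$$|r_{K-1}|,|r_K|\le\Lambda,\quad|\epsilon_K|\le\zeta^K,\quad c_1/2\le|\hat q_K|\le2C_1,\quad|\arg\hat q_K|\le\tfrac1{10}.$$

We show by induction on $k\ge K$ that, on $\Omega$,
$$y_k\ne0,\qquad|\epsilon_k|\le\zeta^k,\qquad\hat q_k\in Q,\qquad|r_k|\le\Lambda .$$
Assume this up to level $k-1$. Since $K$ is large, along each ray we have
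$$\frac d{dv}\log|y_{k-1}|=\operatorname{Re}\,e^{i\psi}(q_{k-1}+r_{k-1})\ge cL^k. \tag{A.11}$$
The function $\epsilon_k=Lq_{k-1}y_k/y_{k-1}^L-1$ is holomorphic on $\Omega$, and $|\epsilon_k(a)|<\zeta^k$.

Follow a ray as long as $|\epsilon_k|\le\zeta^k$. On this segment $y_k\ne0$ and
$$\hat q_k=\hat q_K\prod_{K<j\le k}(1+\epsilon_j)^{-1}\in Q,$$
so $|r_k|\le\Lambda$ by $(*)$. Differentiation gives
$$\epsilon_k'=q_{k-1}\big[(1+\epsilon_k)\epsilon_{k-1}-L\epsilon_k\big]+(1+\epsilon_k)\big[Lr_{k-2}-(L+1)r_{k-1}+r_k\big].$$
At a first point where $|\epsilon_k|=\zeta^k$, we would have
$$\frac d{dv}\log|\epsilon_k|\le|q_{k-1}|\Big(\frac{1+\zeta^k}\zeta-L\cos\tfrac3{10}\Big)+C\Lambda\zeta^{-k}\le-\tfrac12|q_{k-1}|+C\Lambda\big(\tfrac43\big)^k.$$
The right side is negative when $K$ is large, which is impossible at such a point. This completes the induction.

The sector contains a disc around $0$. Since $|y_k'/y_k|\le CL^k$ and $y_k(0)\le e^{-cL^k}$, the stated bound on $|y_k|$ holds on a smaller disc.

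*Step 4: the parameter derivative.* The function $\delta=\partial_hy$ solves
$$\delta_k'=Ly_{k-1}^{L-1}\delta_{k-1}-Ly_k^{L-1}\delta_k+\alpha\delta_{k+1}+(\partial_h\alpha)y_{k+1},$$
so it extends holomorphically to $\Omega$. The chain rule, Lemma A.1 and (A.3) give $\sup_{j\ge k}|\delta_j(a)|\le CL^ky_k(a)$.

Let $A_k=\sup_\Omega|\delta_k/y_k|$. Apply Gronwall's inequality to $\sup_{j\ge k}|\delta_j|$ along a ray, using (A.10) and the monotonicity of $|y_k|$. This gives
$$|\delta_k(\tau)|\le CL^k|y_k(\tau)|+CA_{k-1}\int_{[a,\tau]}|y_{k-1}|^L\,dv .$$
By (A.11), the integral is at most $CL^{-k}|y_{k-1}(\tau)|^L\le C|y_k(\tau)|$. Hence $A_k\le C(L^k+A_{k-1})$, and $A_k\le C^k$. $\square$

On the disc of Lemma A.2, the holomorphic functions $L^{-k}\log y_k$ are uniformly bounded. On its real diameter they converge to $\log B$, and their derivatives are at least $c$ for large $k$. Vitali's theorem gives part (ii). $\square$

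## B Proof of Proposition 3.1

We treat differences and derivatives together, both here and in Appendix C.

- In a *finite variation*, a tilde marks a second solution, and $Df=\tilde f-f$.
- In an *infinitesimal variation*, $Df=\partial_hf$ and $\tilde f=f$.

In both cases we write $D\theta=h=(h_1,h_2)$. For a positive quantity $f$,
$$Df=\bar f\,D\log f,\qquad\text{where }\ \bar f=\int_0^1f^{1-v}\tilde f^{\,v}\,dv. \tag{B.1}$$

Apply (A.4) to each solution with its own parameters, and put $\delta=Dy$. If $\tilde L=L$ and $Ds(T)=0$, then $\delta(0)=0$ and
$$\delta_k'=g_{k-1}\delta_{k-1}-g_k\delta_k+\tilde\alpha\delta_{k+1}+(D\alpha)y_{k+1},\qquad g_k=\sum_{i=0}^{L-1}y_k^i\tilde y_k^{L-1-i}. \tag{B.2}$$
Let $\xi_k=D\log y_k$, with $\xi_k(0)=0$. We show that $\xi_k\to0$ near $\tau=0$, and then that this forces $D\rho=0$.

*Step 1: $\xi_k\to0$.* By Lemma A.2, on a disc $|\tau|\le R$ and for large $k$, the function $\xi_k$ is holomorphic and $|\xi_k|\le C^k$. For a finite variation, this bound follows from $|\xi_k'|\le CL^k$. Moreover,
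$$\xi_k'=\bar q_k(L\xi_{k-1}-\xi_k)+Dr_k,\qquad|\bar q_k|\le CL^k,\qquad|Dr_k|\le e^{-cL^k}. \tag{B.3}$$
The last bound follows from Lemma A.2 and the identity $r_k=y_k^{L-1}(\alpha/q_{k+1}-1)$.

Put $\|f\|_n=\max_{i\le n}R^i|f^{(i)}(0)|/i!$. Cauchy's estimates and (B.3) give
$$\|\xi_k\|_{n+1}\le CL^k\big(\|\xi_{k-1}\|_n+\|\xi_k\|_n\big)+Ce^{-cL^k}.$$
Start from $\|\xi_j\|_0=0$ and iterate $n=\lfloor k/2\rfloor$ times. We get
$$\|\xi_k\|_n\le(CL^k)^{n+1}e^{-cL^{k/2}}\longrightarrow0.$$
For $|\tau|\le R/2$, the Taylor series gives
$$|\xi_k(\tau)|\le2\|\xi_k\|_n+2C^k(|\tau|/R)^{n+1}.$$
Thus $\xi_k(\tau_1)\to0$ for every sufficiently small $\tau_1>0$.

*Step 2: the load cannot vary.* Suppose that $D\rho\ne0$. Exchanging the solutions or reversing $h$, we may assume that $D\rho<0$. On $[0,\tau_1]$, (A.5) then gives $D\alpha>0$ and $\delta_0\ge0$. The comparison principle in (B.2) gives $\delta\ge0$. The forcing term is strictly positive, so $\xi_k>0$ on $(0,\tau_1]$.

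Applying (B.1) to the two terms of $r_k$ shows that $Dr_k\ge-C\xi_k$ on this interval. Also $\bar q_k\ge cL^k$ there. So, for large $k$,
$$\xi_k'\ge\bar q_k\big(2\xi_{k-1}-\tfrac32\xi_k\big).$$
Suppose that $\xi_{k-1}\ge\mu>0$ on $[d,\tau_1]$. Then $\xi_k'\ge cL^k\mu/2$ at every point of this interval where $\xi_k\le\mu$. Hence $\xi_k\ge\mu$ on $[d+2/(cL^k),\tau_1]$.

Choose $K$ large enough that $\sum_{k>K}2/(cL^k)<\tau_1/2$, and let $\mu=\min_{[\tau_1/2,\tau_1]}\xi_K>0$. By induction, $\xi_k(\tau_1)\ge\mu$ for all $k\ge K$. This contradicts Step 1. $\square$

## C Proof of Theorem 3.1

Until the proof of part (c), both solutions start from $x$. The variation is nontrivial: $\tilde p\ne p$ in the finite case, and $h\ne0$ in the infinitesimal case. We label the solutions so that $L\le\tilde L$.

### C.1 Consequences of one coincidence

**Lemma C.1.** *If $\tilde L=L$, $D\rho=0$ and $Ds(T)=0$, then $x$ is stationary.*

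**Proof.** In the infinitesimal case, $h$ is a nonzero multiple of $\theta$, so $\dot s(T)=0$. Injectivity of the flow shows that $x$ is stationary.

In the finite case, $s(cT)=s(T)$ for some $c\ne1$, so $s$ is eventually periodic. The sequence $z_k=\lambda s_{k-1}^L-\nu s_k$ lies in $c_0$ and satisfies $\dot s_k=z_k-z_{k+1}$. Hence
$$\dot z_k=\mathbf 1_{\{k\ge2\}}\lambda Ls_{k-1}^{L-1}(z_{k-1}-z_k)-\nu(z_k-z_{k+1}).$$
Suppose that the maximum of $z_k(t)$ over the periodic orbit is positive. Take the largest $k$ that attains it, and a time at which it does. The left side is then zero and the right side is negative, a contradiction. A negative minimum is excluded in the same way. Thus $z=0$, and $x$ is stationary. $\square$

Define
$$\omega_k=\sup_{t\le T}\,\sup_{j\ge k}\big(s_j+\tilde s_j+|Ds_j|\big)(t).$$

**Lemma C.2.** *If $Ds(T)=0$, then $h_2\ne0$ and $B(T)<1$. Moreover,*
$$\omega_k^{L^{-k}}\to B(T),\qquad\omega_k\ge cB(T)^{L^k}.$$
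*For a finite variation, we also have $\omega_k\le Cs_k(T)$.*

**Proof.** The last assertion follows from (A.1). With Lemma A.1, we get in both cases
$$s_k(T)\le\omega_k\le C\phi(s_k(T)).$$
So $\omega_k\to0$ and $\omega_k^{L^{-k}}\to B(T)$.

Let $(\Sigma x)_k=x_{k+1}$, $S_v=e^{v(\Sigma-I)}$ and $W_k(s)=s_{k-1}^L$. Duhamel's formula reads
$$s(t)=S_{\nu t}x+(I-\Sigma)A(t),\qquad A(t)=\lambda\int_0^tS_{\nu(t-v)}W(s(v))\,dv. \tag{C.1}$$
We have $DS_{\nu t}=-h_2t(I-\Sigma)\bar S_t$, where $\bar S_t=\int_0^1S_{((1-v)\nu+v\tilde\nu)t}\,dv$. Since $I-\Sigma$ is injective on $c_0$, the condition $Ds(T)=0$ implies
$$h_2T\,\bar S_Tx=DA(T). \tag{C.2}$$

Suppose that $h_2=0$, so that $DA(T)=0$. If $\tilde L=L$, then $h_1\ne0$ and $h_1Ds\ge0$ by Lemma A.1. This gives $h_1DA_1(T)>0$, a contradiction.

If $\tilde L>L$, Lemma A.1 shows that $s_k\ge cs_k(T)$ on an interval of length $c/\log(e/s_k(T))$ ending at $T$. Therefore
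$$\frac{c\,s_k(T)^L}{\log(e/s_k(T))}\le A_{k+1}(T)=\tilde A_{k+1}(T)\le Cs_k(T)^{\tilde L}.$$
This is impossible, because $0<s_k(T)\to0$. Hence $h_2\ne0$.

For $j\ge k\ge2$, we have $|A_j|+|\tilde A_j|+|DA_j|\le C\omega_{k-1}^L$ on $[0,T]$. Since $(\bar S_Tx)_k\ge cx_k$, (C.2) gives $x_k\le C\omega_{k-1}^L$. Inserting these bounds into (C.1) and its variation, we obtain
$$\omega_k\le C_0\,\omega_{k-1}^L.$$
The sequence $(C_0^{1/(L-1)}\omega_k)^{L^{-k}}$ is thus nonincreasing and eventually less than one. Its limit is $B(T)$, which proves the remaining claims. $\square$

### C.2 The case of a constant tail rate

In this subsection, assume that $B(0)=B(T)<1$. Put
$$\beta_k=B(0)^{L^k},\qquad u_k=s_k/\beta_k.$$
By (A.2), $u$ is bounded on compact subintervals of $[0,T)$. It solves (4.1) in $\ell_\infty$ there, with $u_0=1/B(0)$. On each such subinterval, this $\ell_\infty$-valued solution also exists for nearby $\theta$ and depends smoothly on $\theta$.

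Let $[\,\cdot\,]$ be the projection onto the Banach algebra $\ell_\infty/c_0$, whose norm is $\limsup_k|u_k|$. Let $\mathsf R$ be the shift $(\mathsf Ru)_k=u_{k-1}$ on this algebra. Let $Y$ be the maximal solution of
$$Y'=(\mathsf RY)^L,\qquad Y(0)=[u(0)], \tag{C.3}$$
and let $\kappa$ be its explosion time. Neither $Y$ nor $\kappa$ depends on $\theta$. The last term of (4.1) lies in $c_0$, so
$$[u(t)]=e^{-\nu t}Y(\sigma(t)),\qquad\sigma(t)=\frac{\rho(1-e^{-\gamma t})}{L-1}. \tag{C.4}$$

The solution $Y$ is nonnegative and nondecreasing. Hence $\|Y(v+d)\|\ge d\|Y(v)\|^L$. Iterating as in the proof of (A.2) gives $d^{1/(L-1)}\|Y(0)\|\le C$ for all $d<\kappa$, with $C$ depending only on $L$. Thus $\kappa<\infty$ whenever $[u(0)]\ne0$. In that case, define $w(t)$ by (3.1), with
$$w(0)=(L-1)\kappa .$$

In the variables (A.4), formula (C.4) becomes
$$[y(\tau)/\beta]=Z(\tau):=e^{-\nu T}Y\big(\sigma(T)+e^{-\gamma T}\tau\big),\qquad\tau_0\le\tau<0. \tag{C.5}$$
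The function $Z$ also solves $Z'=(\mathsf RZ)^L$. Its explosion time is
$$e^{\gamma T}(\kappa-\sigma(T))=\frac{w(T)}{L-1}. \tag{C.6}$$

The sequence $u(T)$ may be unbounded, so the next lemma needs more than uniqueness for (C.3).

**Lemma C.3.** *Suppose that $\tilde L=L$, $B(0)=B(T)<1$, $[u(0)]\ne0$ and $Ds(T)=0$. Then $Dw(T)=0$.*

**Proof.** *Step 1: $DZ=0$ to the left of zero.* Let $v$ range over a small interval $[0,v_0]$. By (A.2), $y_k(-v)\le Cv^{-1/(L-1)}\beta_k$. By (A.3), $y_k(0)\le Cy_k(-L^{-k})$ for large $k$. Consequently,
$$y_k(-v)^{L-1}\le C\min(v^{-1},L^k)\,\beta_k^{L-1}.$$
The same holds for $\tilde y$, since $\tilde B(T)=B(T)$. These bounds, with Lemma A.1 and (A.3) in the infinitesimal case, also give $|\delta_k(-v)|\le C^k\beta_k$.

Put $f_k(v)=|\delta_k(-v)|/\beta_k$. Integrating (B.2) backward from zero gives, for $k$ larger than some $K$,
$$f_k\le\mathcal I_kf_{k-1}+\chi_k,\qquad\mathcal I_kf(v)=C_0\int_0^v\min(z^{-1},L^k)f(z)\,dz,$$
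where $\chi_k=C^k\beta_k^{L-1}$. Set $\chi_K=\sup f_K$. Then
$$f_k\le\sum_{j=K}^k\chi_j\,\mathcal I_k\cdots\mathcal I_{j+1}1 .$$

Fix an integer $n\ge2C_0$. In each product, the first $n$ operators applied to $1$ give at most $CL^{nj}v^n$. Each further operator gains a factor $1/2$, because $\mathcal I_iv^n\le(C_0/n)v^n$. So the product is at most $CL^{nj}2^{j-k}$, and this bound also holds when $k-j<n$.

The $\chi_j$ decay doubly exponentially, so $f_k\le C2^{-k}$. By (C.5), $DZ=0$ on $(-v_0,0)$.

*Step 2: the explosion time.* In the finite case, $Z$ and $\tilde Z$ solve the same equation and agree on an interval. They explode at the same time, so (C.6) gives $Dw(T)=0$.

In the infinitesimal case, $h_2\ne0$ by Lemma C.2. Differentiating (C.5) turns $DZ=0$ into
$$Z=(L-1)(\tau_*-\tau)Z',\qquad\tau_*=\frac{e^{\gamma T}D\sigma(T)}{(L-1)h_2T}.$$
By analyticity, this identity holds up to the explosion time. Both $Z$ and $Z'$ are nonnegative, and $Z\ne0$, so $\tau<\tau_*$ throughout. Integration gives $Z=(\tau_*-\tau)^{-1/(L-1)}Z_*$ with $Z_*\ne0$. Thus $\tau_*$ is the explosion time (C.6). It follows that
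$$\frac{Dw(T)}{L-1}=(L-1)h_2T\,\tau_*-e^{\gamma T}D\sigma(T)=0.\qquad\square$$

### C.3 Different numbers of choices

**Lemma C.4.** *Suppose that $L<\tilde L$ and $\tilde s(T)=s(T)$. Then $B(0)=B(T)<1$, $[u(0)]\ne0$ and*
$$w(T)=e^{(L-1)\tilde\nu T}w(0).$$

**Proof.** Let $\beta_k=B(T)^{L^k}$. Lemma C.2 gives $B(T)<1$, $s_k(T)\ge c\beta_k$ and $\omega_k=\beta_k^{1+o(1)}$. The equation for $\tilde s_k$ then yields
$$s_k(T)=e^{-\tilde\nu T}x_k+O\big(\omega_{k-1}^{\tilde L}+\omega_{k+1}\big)=e^{-\tilde\nu T}x_k+o(\beta_k).$$
So $x_k\ge c\beta_k$ for large $k$. Hence $B(0)=B(T)$ and $[u(0)]\ne0$.

By (A.2), $u(0)$ is bounded. The display shows that $u(T)$ is bounded, and then (A.1) bounds $u$ on all of $[0,T]$. Thus (C.5) extends to $\tau=0$, with $Z(0)=e^{-\tilde\nu T}Y(0)$.

Multiplying the initial value in (C.3) by $c$ multiplies the explosion time by $c^{1-L}$. Now use (C.6). $\square$

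### C.4 End of the proof

**Part (a).** Suppose that a nontrivial variation satisfies $Ds(t_1)=Ds(t_2)=0$. By Rolle's theorem, a nonzero linear combination of at most three real exponentials has at most two real zeros.

If $L<\tilde L$, Lemma C.4 shows that
$$\rho+(w(0)-\rho)e^{\gamma t}-w(0)e^{(L-1)\tilde\nu t}$$
vanishes at $0,t_1,t_2$. Its constant term is nonzero, so this is impossible. This case does not use the hypothesis that $x$ is not stationary, so the labeling $L\le\tilde L$ loses nothing.

Now let $L=\tilde L$. Lemma C.1 gives $D\rho\ne0$. Proposition 3.1 then forces $B(t_2)=B(0)$, and this value is less than one by Lemma C.2.

We claim that $[u(0)]\ne0$. Otherwise, (C.4) shows that $u$, $\tilde u$ and $Du$ are continuous $c_0$-valued functions on $[0,t_1]$. This gives $\omega_k=o(\beta_k)$ for the horizon $t_1$, contrary to Lemma C.2.

Lemma C.3 therefore gives $Dw(t_1)=Dw(t_2)=0$. In the finite case,
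$$Dw(t)=(\tilde\rho-\rho)+(w(0)-\tilde\rho)e^{\tilde\gamma t}-(w(0)-\rho)e^{\gamma t}$$
has a nonzero constant term and the three zeros $0,t_1,t_2$, which is impossible. In the infinitesimal case, $Dw(t)=0$ means that
$$D\rho\,\frac{1-e^{-\gamma t}}t=(w(0)-\rho)D\gamma .$$
The left side is strictly monotone in $t>0$, so this cannot hold at both times.

**Part (b).** Suppose that a nontrivial variation satisfies $Ds(T)=0$.

- If $L<\tilde L$, then $0<B(0)<1$ by Lemma C.4.
- If $L=\tilde L$ and $D\rho\ne0$, the same follows from Proposition 3.1 and Lemma C.2.
- If $L=\tilde L$ and $D\rho=0$, then $x$ is stationary by Lemma C.1.

In every case $x$ is critical, a contradiction.

**Part (c).** Both initial tail rates are zero. By Proposition 2.1(i), the common terminal state $z$ satisfies
$$\lim_k z_k^{L^{-k}}\in(0,1),\qquad\lim_k z_k^{\tilde L^{-k}}\in(0,1).$$
Hence $L=\tilde L$. Proposition 3.1 gives $\tilde\theta=c\theta$, and by symmetry we may assume that $c\ge1$. Injectivity of the flow gives $x=\Phi^p_{(c-1)T}\tilde x$. If $c>1$, the right side has infinite support by (A.1). So $c=1$ and $x=\tilde x$. $\square$

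## D Proof of Theorems 3.2 and 3.3

Write $F=\lambda^*U+\nu^*V$ and $x^N=s^N(0)$. Then
$$s^N(t)=x^N+\int_0^tF(s^N(v))\,dv+M^N(t),$$
where $M^N$ is a martingale. Each jump changes one coordinate by $\pm1/N$. Hence the coordinates of $M^N$ are orthogonal, and
$$\langle M^N_k\rangle_t=\frac1N\int_0^t\big[\lambda^*U_k(s^N)-\nu^*V_k(s^N)\big]dv. \tag{D.1}$$
The integrands sum to at most $\lambda^*+\nu^*$.

For $z,z'\in\mathcal X$, we have $\|F(z)-F(z')\|_2\le C\|z-z'\|_2$. Put $E^N(t)=s^N(t)-\Phi^{p^*}_tx^N$. The inequalities of Doob and Gronwall give
$$\mathbb E\sup_{t\le T}\|E^N(t)\|_2^2\le C/N. \tag{D.2}$$

The sequences $U(z)$ and $-V(z)$ are nonnegative, with sums $1$ and $z_1$. By Scheffé's lemma, $U$ and $V$ are continuous from $\mathcal X$ to $\ell_1$. It follows from (2.1) and its linearization that $\Phi^p_tz-z$ and $\partial_\theta\Phi^p_tz$ are continuous $\ell_2$-valued functions of $(p,z)\in\mathcal P\times\mathcal X$.

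**Consistency.** By (D.2) and compactness, $\mathcal G^N$ converges in probability, uniformly on $\mathcal P$, to the continuous function
$$\mathcal G(p)=\sum_{i=1}^m\big\|\Phi^{p^*}_{t_i}x-\Phi^p_{t_i}x\big\|_2^2 .$$
By Theorem 3.1(a) or (b), its only zero is $p^*$. This proves Theorem 3.2(i).

For (ii), the criterion converges in probability, uniformly on the compact set $\mathcal P\times\mathcal X_n$, to $\|\Phi^{p^*}_Tx-\Phi^p_Tx'\|_\infty$. By Theorem 3.1(c), the only zero of this continuous function is $(p^*,x)$.

**Asymptotic normality.** We have $h^\top Hh=\sum_i\|\partial_hs(t_i)\|_2^2$, so $H$ is positive definite by Theorem 3.1.

With probability tending to one, $\hat L^N=L^*$ and $\hat\theta^N$ is interior. The first-order condition, the integral mean value formula and (D.2) then give
$$\big(H+o_{\mathbb P}(1)\big)\sqrt N(\hat\theta^N-\theta^*)=\sqrt N\sum_{i=1}^mJ_i^\top E^N(t_i)+o_{\mathbb P}(1). \tag{D.3}$$

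We can write
$$F(s^N(t))-F(\Phi_t^{p^*}x^N)=\mathcal L^N(t)E^N(t).$$
Here $\mathcal L^N(t)$ is tridiagonal and converges to $\mathcal L(t)$ in operator norm, uniformly in $t$ and in probability. Variation of constants and (D.2) yield
$$E^N(t_i)=\int_0^{t_i}P(t_i,v)\,dM^N(v)+o_{\mathbb P}(N^{-1/2}).$$
The right side of (D.3) is therefore
$$\sqrt N\sum_{k\ge1}\int_0^T\psi_k(v)\,dM^N_k(v)+o_{\mathbb P}(1).$$
The first term is the terminal value of a martingale with jumps of size $O(N^{-1/2})$. By (D.1), its predictable covariation converges in probability at each time, and the limit at time $T$ is $\Gamma$. The martingale central limit theorem [6, Theorem 7.1.4] gives the limit $\mathcal N(0,\Gamma)$, and (D.3) completes the proof. $\square$
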